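\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}.\ }
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Direct Maximum Entropy Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum entropy bandwidth of Oryshchenko (2016) maximises the joint entropy of the leave-one-out kernel estimates of a distribution function. It was regarded there as possibly infeasible and was replaced by indirect, marginal criteria. This paper solves the direct problem. For every symmetric kernel and sample size the joint entropy equals, up to a term free of the bandwidth, the expected logarithm of a sum over spanning trees. It therefore has an unbiased estimator, which for the Laplace kernel is an explicit penalised likelihood.

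For kernels with exponential tails and densities of arbitrarily small smoothness, the maximiser of this estimator over all positive bandwidths is shown to be asymptotically optimal for entropy. On a bounded support the entropy deficit and the Kullback--Leibler loss have the same bias term, and their variance terms differ by an explicit factor depending only on the kernel. For the Laplace kernel the factor is 5. For smooth densities the maximum entropy bandwidth is then of order $n^{-1/5}$, so selectors of the order $n^{-1/4}$ conjectured for the indirect method do not estimate it.
\end{abstract}

\section{Introduction}
Consider independent observations $X_1,\ldots,X_n$ with distribution function (d.f.) $F$ and density $f$, and a symmetric probability density $k$ with d.f. $K$. For a bandwidth $b>0$ put $k_b(z)=k(z/b)/b$ and $K_b(z)=K(z/b)$. The kernel density estimator and the leave-one-out estimates of $F$ at the data are
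\[
\hat f(x;b)=\frac1n\sum_{j=1}^n k_b(x-X_j),\qquad V_i(b)=\frac1{n-1}\sum_{j\ne i}K_b(X_i-X_j).
\]

In a parametric model, the parameter closest to the truth in Kullback--Leibler (KL) divergence also maximises the entropy of the probability integral transforms (PITs). Following a suggestion of \citet{dawid}, \citet{ory} treated $V(b)=(V_1(b),\ldots,V_n(b))$ as the PITs of the kernel model and proposed the bandwidth $b^\circ$ that maximises their joint entropy. He showed that $V(b)$ lies in a rescaled permutohedron $\Pi_n$, so that the ideal law is uniform on $\Pi_n$. The joint entropy itself was not evaluated. His selectors instead match the one-dimensional marginal of the uniform law, and their conjectured order is $n^{-1/4}$. This leaves open whether $b^\circ$ can be estimated, how large it is, and whether the link between entropy and KL divergence survives outside parametric models.

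This paper answers these questions. The starting point is that the Jacobian of the map from the data to $V(b)$ is a graph Laplacian. As a result, $V(b)$ is an exact PIT for a random walk indexed by a uniform random tree, and maximising its entropy is the population form of maximum likelihood in that model. For the Laplace kernel the resulting selector is
\begin{equation}\label{eq:selector}
\hat b=\mathop{\rm argmax}_{b>0}\Big\{\sum_{i=2}^{n-1}\ln\hat f(X_{(i)};b)-\frac{X_{(n)}-X_{(1)}}{b}-\ln b\Big\}.
\end{equation}
The tree model is misspecified for independent data, so standard likelihood theory does not apply. Most of the paper is devoted to proving that $\hat b$ is nevertheless asymptotically optimal for entropy, and to finding the exact relation between entropy and KL loss.

The tree likelihood is not new. \citet{jebara} introduced it for general transition densities, remarked that it can mimic a kernel estimator, and reported good empirical results on independent data; \citet{duan} use a forest version for clustering. Its identification with the entropy of the PITs, and the asymptotic theory given here, appear to be new. The model for the optimality statement is the theorem of \citet{stone} on least squares cross-validation. The closest results for KL loss concern likelihood cross-validation \citep{duin}. \citet{marron} showed that a modified version is optimal for squared error, and \citet{hall} studied KL optimality for smooth densities with specified tail or boundary behaviour. The main theorems below need no derivatives of $f$, no positive lower bound on $f$, no rate of decay at the boundary, and no restriction on the search for $\hat b$.

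Section \ref{sec:main} states the results, Section \ref{sec:ex} works out examples, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation}.\;
$\Pi_n$ is the convex hull of the permutations of $(0,1,\ldots,n-1)/(n-1)$. Volumes and entropies on $\Pi_n$ refer to the first $n-1$ coordinates, so that $\Vol\Pi_n=n^{n-2}/(n-1)^{n-1}$ \citep[see][]{postnikov}. Differential entropy is denoted by $h$ and KL divergence by $D(\cdot\Vert\cdot)$. The range is $R=X_{(n)}-X_{(1)}$, and $s_n=\E R$. Convolution powers are written $k^{*l}$. Finally,
\[
f_b=k_b*f,\qquad B(b)=D(f\Vert f_b),\qquad \KL_n(b)=D\big(f\Vert\hat f(\cdot;b)\big),\qquad M_n(b)=nB(b)+\frac{s_n}{b},
\]
and $M_n^*=\inf_{b>0}M_n(b)$. Positive constants $c,C$ depend only on $f$ and $k$.

\section{Main results}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}\label{A1}\upshape
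(a) $X_1,\ldots,X_n$ are independent with a bounded density $f$ and finite variance;
(b) $\int|f(x+t)-f(x)|\,dx\le C|t|^\alpha$ for all $t$ and some $\alpha\in(0,1]$.
\end{assumption}
\begin{assumption}\label{A2}\upshape
(a) $k$ is a bounded symmetric probability density;
(b) $\ln k$ is concave and Lipschitz on $\R$, with Lipschitz constant $a$.
\end{assumption}
\begin{assumption}\label{A3}\upshape
Either (a) $f$ vanishes outside a bounded interval of length $s$ and is positive almost everywhere in it;
or (b) $k$ is the Laplace kernel $e^{-|z|}/2$ and $R/s_n\to1$ in probability.
\end{assumption}

The exponent $\alpha$ may be arbitrarily small and need not be known. Every density of bounded variation satisfies Assumption \ref{A1}(b). Assumption \ref{A2}(b) covers the Laplace, logistic and hyperbolic secant kernels. The condition on the range in Assumption \ref{A3}(b) holds for all compactly supported densities and all finite normal mixtures.

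\subsection{The joint law of the leave-one-out estimates}
Define the \emph{entropy deficit}
\[
\Delta_n(b)=\ln\Vol\Pi_n-h(V(b))\in[0,\infty].
\]
It is the KL divergence of the law of $V(b)$ from the uniform law on $\Pi_n$, and $b^\circ$ denotes any of its minimisers. Note that $V(b)$ depends on the data only through $Y=(X_i-X_n)_{i<n}$.

Draw one of the $n^{n-2}$ trees on $\{1,\ldots,n\}$ uniformly, put $x_n=0$, and let the increments of $x$ along the edges be independent with density $k_b$. Then $y=(x_1,\ldots,x_{n-1})$ has density
\begin{equation}\label{eq:q}
q_b(y)=n^{2-n}\sum_{T}\prod_{\{i,j\}\in T}k_b(x_i-x_j).
\end{equation}
By Kirchhoff's matrix-tree theorem, the sum is a cofactor of the Laplacian matrix with weights $k_b(x_i-x_j)$. It can be computed in $O(n^3)$ operations.

\begin{theorem}\label{T1}
Let Assumption \ref{A2}(a) hold, let $n\ge2$, and let $Y$ have any law $P_Y$. Then
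\[
\Delta_n(b)=D(P_Y\Vert q_b).
\]
In particular, $V(b)$ is uniform on $\Pi_n$ if and only if $Y$ has density $q_b$. Under Assumption \ref{A1}(a), $h(Y)$ is finite and
\begin{equation}\label{eq:entropy}
h(V(b))=\ln\Vol\Pi_n+h(Y)+\E\ln q_b(Y).
\end{equation}
\end{theorem}

Only the last term of \eqref{eq:entropy} involves $b$. Thus $\ln q_b(Y)$ estimates all differences of entropy without bias, and the \emph{direct maximum entropy bandwidth} $\hat b$ is defined as any maximiser of $q_b(Y)$ over $b>0$.

Theorem \ref{T1} is a smooth counterpart of the tiling of a zonotope by parallelepipeds \citep{shephard}, which \citet{gautier} use for sampling. Its proof relies on two classical ideas: the injectivity of the expected score map in paired comparisons \citep{zermelo}, and the calculation of volumes through gradients of convex functions \citep[see][]{gromov}.

The next result compares $q_b$ with the ordinary likelihood of $\hat f$, with no observation left out.

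\begin{theorem}\label{T2}
Let Assumption \ref{A2} hold and let the observations be distinct. Then
\begin{equation}\label{eq:factor}
q_b(Y)=n\,e^{-\Lambda(b)}\prod_{i=1}^{n-1}\hat f(X_{(i)};b),\qquad\text{where}\quad 0\le\Lambda(b)\le aR/b+\ln n.
\end{equation}
A maximiser $\hat b$ exists, and every maximiser lies in $[cR/n,\,aR]$. For the Laplace kernel,
\begin{equation}\label{eq:product}
q_b(Y)=k_b(R)\prod_{i=2}^{n-1}\hat f(X_{(i)};b).
\end{equation}
\end{theorem}

Formula \eqref{eq:product} gives \eqref{eq:selector}. After sorting, each evaluation takes $O(n)$ operations, because Laplace kernel sums satisfy first order recursions. Product formulae of a similar kind for trees embedded in the integers are due to \citet{bmc}.

\subsection{Entropy and Kullback--Leibler loss}
Introduce the kernel constants
\[
\gamma_0=\frac12\int k^2,\qquad \gamma=\gamma_0+\sum_{l=2}^\infty\frac{k^{*l}(0)}{l}.
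\]
The series is of the type that governs determinants of convolution operators \citep{kac}. For the Laplace kernel, $\gamma_0=1/8$ and $\gamma=5/8$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $n\to\infty$.

\noindent(a) For the Laplace kernel, uniformly in $b\in[n^{-2},n]$,
\[
\big(\tfrac12-o(1)\big)M_n(b)\le\Delta_n(b)\le(1+o(1))M_n(b).
\]
(b) Under Assumption \ref{A3}(a), for each $\eta\in(0,1)$ and uniformly in $b\in[n^{\eta-1},n]$,
\begin{align*}
\Delta_n(b)&=(1+o(1))\big\{nB(b)+\gamma s/b\big\},\\
n\KL_n(b)&=(1+o_p(1))\big\{nB(b)+\gamma_0s/b\big\}.
\end{align*}
\end{theorem}

Part (b) is the nonparametric form of the equivalence between maximum entropy and minimum KL divergence. The two criteria agree on bias. Entropy multiplies the variance term by $\gamma/\gamma_0$, whatever the density.

\subsection{The direct maximum entropy bandwidth}
\begin{theorem}\label{T4}
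Let Assumptions \ref{A1}--\ref{A3} hold, and let $n\to\infty$.

\noindent(a) The least deficit satisfies $\Delta_n(b^\circ)\asymp M_n^*$, and $cn^{1/5}\le M_n^*\le Cn^{1-\alpha/8}$.

\noindent(b) The direct selector is asymptotically optimal:
\[
\frac{\Delta_n(\hat b)}{\min_{b>0}\Delta_n(b)}\to1\quad\text{in probability}.
\]
(c) $\KL_n(\hat b)=O_p(M_n^*/n)$. Under Assumption \ref{A3}(a), moreover,
\[
\KL_n(\hat b)\le\Big(\frac{\gamma}{\gamma_0}+o_p(1)\Big)\inf_{b>0}\KL_n(b).
\]
\end{theorem}

In (b), the deterministic function $\Delta_n$ is evaluated at $\hat b$. In (c), the comparison is with the best bandwidth for the observed sample. By (a), no choice of bandwidth keeps the deficit bounded, although the deficit per observation tends to zero.

\section{Examples}\label{sec:ex}
\begin{corollary}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose $f$ has an absolutely continuous derivative on $\R$ and $\mathcal I=\int_{f>0}(f'')^2/f<\infty$. Then $B(b)\sim\mu_2^2\,\mathcal I\,b^4/8$ as $b\to0$, where $\mu_2=\int z^2k(z)\,dz$. If Assumption \ref{A3}(a) also holds, then
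\[
b^\circ\sim\Big(\frac{2\gamma s}{\mu_2^2\,\mathcal I\,n}\Big)^{1/5},\qquad
\frac{\hat b}{b^\circ}\xrightarrow{p}1,\qquad
\frac{\KL_n\big((\gamma_0/\gamma)^{1/5}\hat b\big)}{\inf_{b>0}\KL_n(b)}\xrightarrow{p}1.
\]
\end{corollary}

For such densities, dividing \eqref{eq:selector} by $5^{1/5}\approx1.38$ gives a KL-optimal bandwidth without a pilot estimate. Any bandwidth of order $n^{-1/4}$ has a deficit larger than the minimum by a factor of order $n^{1/20}$.

For a uniform density, $B(b)\asymp b$ as $b\to0$. Hence $b^\circ\asymp n^{-1/2}$, and a bandwidth of order $n^{-1/4}$ is now too large.

For a finite normal mixture, $\mathcal I<\infty$ and $s_n\asymp\sqrt{\ln n}$. With the Laplace kernel, Theorems \ref{T3}(a) and \ref{T4} show that $b^\circ$ and $\hat b$ have exact order $n^{-1/5}(\ln n)^{1/10}$, and that $\KL_n(\hat b)=O_p(n^{-4/5}(\ln n)^{2/5})$.

The benchmark example of \citet{ory} uses the Gaussian kernel, which violates Assumption \ref{A2}(b). There the outermost spacings determine the answer, in line with the tail effects found by \citet{hall}.

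\begin{proposition}\label{P1}
If $f$ and $k$ are standard normal densities, then $b^\circ\sim\{\pi^2/(3n\ln n)\}^{1/6}$.
\end{proposition}

The direct and indirect bandwidths separate slowly in this example. At $n=1000$ the formula gives $0.28$, while the median indirect bandwidths reported by \citet{ory} lie between $0.25$ and $0.28$.

\section{Concluding remarks}\label{sec:concl}
The entropy of the kernel PITs can be maximised directly. The resulting bandwidth adapts to the smoothness of $f$, and on a bounded support its KL loss is within an explicit factor of the best possible. Theorem \ref{T1} also gives an exact sampler for the uniform law on $\Pi_n$: simulate \eqref{eq:q} and compute $V(b)$. With the Laplace kernel this takes $O(n\ln n)$ operations and involves no rejection.

The optimality of $\hat b$ has not been established for Gaussian or compactly supported kernels, or for densities with polynomial tails. Its limit distribution and its small sample performance are not studied here. The conjecture of \citet{ory} on the marginals of $\Pi_n$ is not used in any proof.

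\appendix
\numberwithin{equation}{section}
\section*{Appendices}
\section{Proofs of the exact results}

\pf{Proof of Theorem \ref{T1}}
Put $x_n=0$, $x_{ij}=x_i-x_j$ and $\Psi(y)=(\sum_{j\ne i}K_b(x_{ij}))_{i<n}$. The map $\Psi$ is Lipschitz. By Lemma 1 of \citet{ory}, whose proof applies to every configuration, it takes values in the projection of $(n-1)\Pi_n$. That set has volume $n^{n-2}$.

Let $G$ be the set of $y$ for which $q_b(y)>0$ and $K_b'(x_{ij})$ exists and equals $k_b(x_{ij})$ for all $i\ne j$. Then $\int_Gq_b=1$. On $G$ the Jacobian matrix of $\Psi$ is the Laplacian with its last row and column removed, so its determinant is $n^{n-2}q_b$.

Since $K_b(-z)=1-K_b(z)$,
\[
\langle\Psi(y)-\Psi(y'),y-y'\rangle=\sum_{i<j}\{K_b(x_{ij})-K_b(x'_{ij})\}(x_{ij}-x'_{ij}),
\]
and all terms are non-negative. Suppose $y\in G$ and $\Psi(y')=\Psi(y)$, so that all terms vanish. Some spanning tree has $K_b'(x_{ij})>0$ on every edge. As $K_b$ is monotone, $x'_{ij}=x_{ij}$ on those edges, and hence $y'=y$. Thus $\Psi$ is injective on $G$ and $\Psi^{-1}(\Psi(G))=G$.

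By the area formula, $\Psi$ maps $q_b$ to the constant density $n^{2-n}$ on $\Psi(G)$. Comparing volumes shows that this is the uniform law. If $P_Y(G)=1$, the identity follows because injective Borel maps preserve KL divergence. If $P_Y(G)<1$, both sides are infinite. Under Assumption \ref{A1}(a), $Y$ has a bounded density and finite variance. So $h(Y)$ is finite and \eqref{eq:entropy} follows. \done

\pf{Proof of Theorem \ref{T2}}
Write $x_i=X_{(i)}$, $w_{ij}=k((x_i-x_j)/b)$ and $d_i=\sum_{j=1}^nw_{ij}=nb\hat f(x_i;b)$. Consider the Markov chain with transition matrix $P=(w_{ij}/d_i)$. Start it at $i$, and let $r_i$ be the probability that its first visit to $\{i,\ldots,n\}$ after time zero is at $i$.

By the Schur complement formula, the ratio of the leading principal minors of $I-P$ of orders $i$ and $i-1$ is $1-r_i$. The Laplacian equals $b^{-1}\mathrm{diag}(d)(I-P)$. The matrix-tree theorem therefore gives the identity in \eqref{eq:factor}, for any positive kernel, with
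\[
\Lambda=\sum_{i<n}\lambda_i,\qquad\lambda_i=-\ln(1-r_i).
\]

Let $A_i=\sum_{j\ge i}e^{-a(x_j-x_i)/b}$. Given that the chain enters $\{i,\ldots,n\}$ from a state $l\le i$, it enters at $j$ with probability proportional to $w_{lj}$. Since $w_{lj}\ge w_{li}e^{-a(x_j-x_i)/b}$,
\begin{equation}\label{eq:entry}
\Pr(\text{entry at }i)\le1/A_i\quad\text{from every starting state }l\le i,
\end{equation}
with equality for the Laplace kernel and $a=1$. So $\lambda_i\le\bar\lambda_i:=-\ln(1-1/A_i)$. The relations $A_i-1=e^{-a(x_{i+1}-x_i)/b}A_{i+1}$ and $A_n=1$ make the sum telescope:
\begin{equation}\label{eq:tele}
\sum_{i<n}\bar\lambda_i=aR/b+\ln A_1,\qquad1\le A_1\le n.
\end{equation}
This proves \eqref{eq:factor}. For the Laplace kernel $A_1=2nb\hat f(x_1;b)$, which gives \eqref{eq:product}.

Let $\rho=-\ln k$, so that $cz-C\le z\rho'(z)\le az$ for $z>0$. The logarithm of one summand of \eqref{eq:q} has derivative $\sum_e\{z_e\rho'(z_e)-1\}$ in $\ln b$, where the $z_e$ are the edge lengths divided by $b$. For every tree, $\max_ez_e\le R/b\le\sum_ez_e$. Hence, almost everywhere,
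\begin{equation}\label{eq:deriv}
cR/b-Cn\le\frac{\partial\ln q_b}{\partial\ln b}\le(n-1)(aR/b-1).
\end{equation}
As $q_b$ is locally Lipschitz in $b$, the claim about $\hat b$ follows. \done

\section{Auxiliary results}
Assumptions \ref{A1} and \ref{A2} hold throughout this appendix, and $n$ is large. Put $I_n=[n^{-2},n]$, $L=\ln^2n$ and $\kappa=k(1)$. Note that $c\le s_n\le C\sqrt n$. Define
\[
w(x,y)=k\Big(\frac{x-y}b\Big),\quad S=nb\hat f,\quad m=\E S=nbf_b,\quad\epsilon=\min(1,m^{-1/2}),\quad Z=\ln\frac f{f_b}.
\]
Let $S'$ denote the sum $S(\cdot)=\sum_jw(\cdot,X_j)$ with one observation omitted.

A \emph{cell} is an interval $J=[jb,(j+1)b)$, and $F(J)$ is its probability. The logarithms of $w(x,\cdot)$, $S$, $m$ and $\epsilon$ are $(a/b)$-Lipschitz, so these functions vary by bounded factors on a cell. Also, on $J$,
\begin{equation}\label{eq:cell}
m\ge\kappa nF(J),\qquad S\ge\kappa\,\#\{j:X_j\in J\}.
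\end{equation}
Let $p_n$ be the density of $Y$, and put $\xi=\ln p_n(Y)-\sum_i\ln f(X_i)$.

\begin{lemma}\label{L1}
(a) $\Pr\{f_b(X_1)<t\}\le C(1+b)\sqrt t$ and $\Pr\{|Z(X_1)|>t\}\le C(1+b)e^{-t/2}$ for $t>0$.

\noindent(b) $B(b)\ge c\min(b^4,1)$ and $cn^{1/5}\le M_n^*\le M_n(n^{-1/4})\le Cn^{1-\alpha/8}$.

\noindent(c) $n\int(f+f_b)\epsilon^2\le CM_n(b)$.

\noindent(d) $\E|\xi|=O(\ln n)$.
\end{lemma}

\pf{Proof}
(a) For the first bound take $t\le1$. A cell meeting $\{f_b<t\}$ has probability at most $bt/\kappa$. At most $2t^{-1/2}/b+2$ cells meet $[-t^{-1/2},t^{-1/2}]$, and the complement of this interval has probability at most $C\sqrt t$. The second bound follows because $f$ is bounded and $\E e^{-Z(X_1)}\le1$.

(b) Evaluate the Fourier transform of $f-f_b$ at a fixed nonzero frequency where that of $f$ does not vanish. This gives $\|f-f_b\|_1\ge c\min(b^2,1)$, and Pinsker's inequality gives both lower bounds. For $b\le1$ we have $\int f\min(Z_+,1)\le C\|f-f_b\|_1\le Cb^\alpha$. Since $Z_+=\min(Z_+,1)\max(Z_+,1)$, part (a) and the Cauchy--Schwarz inequality give $B(b)\le Cb^{\alpha/2}$. The upper bound follows.

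(c) By \eqref{eq:cell}, $n\int_Jf\epsilon^2\le C\min\{1,nF(J)\}\le C\Pr(J\text{ is occupied})$. At most $R/b+2$ cells are occupied. For the term in $f_b$, use $f_b\le2f+2(\sqrt f-\sqrt{f_b})^2$ and $\int(\sqrt f-\sqrt{f_b})^2\le B(b)$.

(d) We have $e^\xi=\int\ell_t\,dt$, where $\ell_t=\prod_if(X_i+t)/f(X_i)$. Also $\Pr(\ell_t<1/2)\le2\E(1-\ell_t)_+\le Cn|t|^\alpha$. If $e^\xi<t_0/4$, then $\ell_t<1/2$ on at least half of $[0,t_0]$, which has probability at most $Cnt_0^\alpha$. Thus $\E\xi_-=O(\ln n)$. Integrating over $(Y,X_n)$ gives $\E\{e^\xi f(X_n)\}\le1$, so $\E\xi_+\le1+\E|\ln f(X_1)|<\infty$. \done

\medskip
Set $\hat\Delta_n(b)=\ln\{p_n(Y)/q_b(Y)\}$. It has mean $\Delta_n(b)$ and is minimised by $\hat b$. Put
\[
H=\sum_i\ln\frac{\hat f(X_i;b)}{f(X_i)},\qquad U=n\int f\ln\frac m{S\vee\kappa},\qquad W=n\int f\ln_+\frac\kappa S.
\]
By \eqref{eq:factor} and $k(0)/(nb)\le\hat f(X_{(n)};b)\le k(0)/b$,
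\begin{equation}\label{eq:dec}
\hat\Delta_n=\xi-H+\Lambda+O(\ln n+|\ln b|),\qquad n\KL_n=nB+U+W,
\end{equation}
where the bound on the remainder is deterministic.

Let $\mathcal E$ be the event that every interval $J$, whether a cell or not, satisfies
\[
\big|\#\{j:X_j\in J\}-nF(J)\big|\le L\big\{1+\sqrt{nF(J)}\big\}.
\]
Bernstein's inequality for the intervals between quantiles of orders $j/n$ gives $\Pr(\mathcal E^c)\le Cn^2e^{-cL}$. The level sets of $w(x,\cdot)$ are intervals. Integrating over levels shows that on $\mathcal E$, for all $x$ and $b$,
\begin{equation}\label{eq:S}
|S-m|+|S'-m|\le CL(1+\sqrt m).
\end{equation}

\begin{lemma}\label{L2}
$\sup_{b\in I_n}\big(|H-\E H|+|U-\E U|\big)/M_n(b)\to0$ in probability.
\end{lemma}

\pf{Proof}
\emph{Step 1: the effect of one observation.} Let $S'$ omit $X_i$. As functions of $X_i=x$, and up to terms free of $x$, $H$ and $U$ equal
\[
\chi_H(x)=-Z(x)+\ln\frac{S'(x)+k(0)}{m(x)}+\Gamma_1(x)-1,\qquad\chi_U(x)=1-\Gamma_2(x),
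\]
where
\[
\Gamma_1(x)=\sum_{j\ne i}\ln\Big(1+\frac{w(x,X_j)}{S'(X_j)}\Big),\qquad
\Gamma_2(x)=n\int f(y)\ln\frac{\{S'(y)+w(x,y)\}\vee\kappa}{S'(y)\vee\kappa}\,dy.
\]
We claim that on $\mathcal E$, for both functions and each $p\ge2$,
\begin{equation}\label{eq:chi}
n\int f|\chi|^p\le C_pL^{5p}M_n(b).
\end{equation}
Call a cell \emph{dense} if $m\ge L^3$ throughout it, and \emph{sparse} otherwise. On dense cells $S'=m\{1+O(L\epsilon)\}$ by \eqref{eq:S}. On sparse cells $m\le CL^3$ and $\epsilon\ge cL^{-3/2}$.

\emph{Step 2: the first two terms of $\chi_H$.} Where $|Z|\le L$, we have $fZ^2\le CL^2(\sqrt f-\sqrt{f_b})^2$. The set $\{|Z|>L\}$ contributes $o(1)$ to $n\int f|Z|^p$, by Lemma \ref{L1}(a). Hence $Z$ obeys \eqref{eq:chi}.

The second term is $O(L\epsilon)$ on dense cells, and everywhere its modulus is at most $C\ln n+\ln_+(1/f_b)$. The set $\{f_b<e^{-L}\}$ again contributes $o(1)$. On the rest of the sparse cells the term is $O(L)=O(L^{5/2}\epsilon)$. Now apply Lemma \ref{L1}(c).

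\emph{Step 3: the terms $\Gamma_1$ and $\Gamma_2$.} We compare both, cell by cell, with
\[
g(x)=n\int\frac{w(x,y)}{m(y)}f(y)\,dy=\{k_b*(f/f_b)\}(x).
\]
Let $w_J=\sup_{y\in J}w(x,y)\le C\int_Jk_b(x-y)\,dy$. By \eqref{eq:cell}, any cell contributes at most $w_J/\kappa$ to each of $g$ and $\Gamma_1$, so both are bounded. A sparse cell contributes at most $CL^3w_J$ to $\Gamma_2$.

On a dense cell $\ln(1+w/S')=(w/m)\{1+O(L\epsilon)\}$. There the supremum and the total variation of $w(x,\cdot)/m$ are $O(w_J\epsilon^2)$. Integration by parts and the definition of $\mathcal E$ then give
\[
\sum_{j\ne i:\,X_j\in J}\frac{w(x,X_j)}{m(X_j)}=n\int_J\frac{w(x,y)}{m(y)}f(y)\,dy+O(w_JL\epsilon).
\]
Summing over all cells, $|\Gamma_1-g|+|\Gamma_2-g|\le CL^5\,k_b*\epsilon$. By Jensen's inequality, $n\int f(k_b*\epsilon)^p\le n\int f_b\epsilon^2\le CM_n(b)$.

Since $g$ is bounded, the Cauchy--Schwarz inequality gives $(g-1)^2\le C\,k_b*(\sqrt{f/f_b}-1)^2$. Hence $\int f|g-1|^p\le C_p\int(\sqrt f-\sqrt{f_b})^2\le C_pB(b)$. This proves \eqref{eq:chi}. Off $\mathcal E$, the left side of \eqref{eq:chi} is at most $C_pn^{p+1}$.

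\emph{Step 4: moments and uniformity.} For martingale differences $\zeta_i$ and $p\ge2$, the inequality of \citet{burkholder} states that
\[
\E\Big|\sum\zeta_i\Big|^p\le C_p\Big\{\E\Big(\sum\E(\zeta_i^2\mid\mathcal F_{i-1})\Big)^{p/2}+\sum\E|\zeta_i|^p\Big\}.
\]
Apply it to $\zeta_i=\E\{\chi(X_i)-\int f\chi\mid X_1,\ldots,X_i\}$. By the Jensen and Minkowski inequalities, the $p$th absolute central moments of $H$ and $U$ are at most
\[
C_p\Big\{\E\Big(n\int f\chi^2\Big)^{p/2}+\E\, n\int f|\chi|^p\Big\}\le C_pL^{5p}M_n(b)^{p/2}.
\]
Since $M_n(b)\ge cn^{1/5}$ and $p$ is arbitrary, the lemma holds over a grid in $\ln b$ of mesh $n^{-5}$.

Finally, $|\partial\ln k_b(z)/\partial\ln b|\le1+a|z|/b$. As $k$ decreases in $|z|$, this also gives $|\partial\ln f_b(x)/\partial\ln b|\le1+a\E|x-X_1|/b$. So $H$, $U$, their means and $M_n$ are Lipschitz in $\ln b$ on $I_n$, with constants $O_p(n^4)$. The result extends from the grid to $I_n$. \done

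\medskip
The means are $\E H=-nB+n\int fu$ and $\E U=n\int fv$, where
\[
u=\E\ln\frac{S'+k(0)}m,\qquad v=\E\ln\frac m{S\vee\kappa}.
\]
If $S'$ omits $X_n$, then $\E[m/\{S'+k(0)\}]\le n\E\{w(\cdot,X_n)/S\}=1$ by independence and exchangeability. Also $\ln[\{S+k(0)\}/(S\vee\kappa)]\le C/\{S+k(0)\}$. Jensen's inequality now yields
\begin{equation}\label{eq:uv}
0\le u\le\ln\{1+k(0)/m\},\qquad-\kappa/m\le v\le C\epsilon^2.
\end{equation}

\begin{lemma}\label{L3}
Let Assumption \ref{A3}(a) hold and put $\sigma=\sum_{l\ge1}k^{*l}(0)/l$. Uniformly in $b\in[n^{\eta-1},n]$ and over samples in $\mathcal E$,
\[
n\int fu=\{k(0)-\gamma_0\}\frac sb+o(M_n),\qquad n\int fv=\gamma_0\frac sb+o(M_n),\qquad\Lambda=\sigma\frac sb+o(M_n).
\]
Moreover $\sigma\le a$, and $\sigma=1$ for the Laplace kernel.
\end{lemma}

\pf{Proof}
By \eqref{eq:cell} and \eqref{eq:uv}, each cell contributes $O(1)$ to the two integrals. If $b\ge n^{-1/6}$, all three quantities are $O(1/b+\ln n)$, whereas $M_n(b)\ge cn^{1/3}$. It therefore suffices to argue along an arbitrary sequence of bandwidths in $[n^{\eta-1},n^{-1/6}]$ and of samples in $\mathcal E$.

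Fix a Lebesgue point $x$ of $f$ with $f(x)>0$. Almost every point of the support is of this kind. Let $J(x)$ be its cell, and put $N=nbf(x)$.

\emph{Step 1: the integrals.} Uniformly on $J(x)$ we have $m\sim N\to\infty$, $m/n\to0$ and $\Var S/m\to2\gamma_0$. The fourth central moment of $S$ is $O(m^2)$, and $\Pr(S<m/2)\le e^{-cm}$. The same holds for $S'$. A Taylor expansion of the logarithm gives $mu\to k(0)-\gamma_0$ and $mv\to\gamma_0$ on $J(x)$.

As $nF(J(x))\sim N$, the bounded functions $x\mapsto n\int_{J(x)}fu$ and $x\mapsto n\int_{J(x)}fv$ have these same limits. Their integrals over $x$ are $bn\int fu$ and $bn\int fv$. Bounded convergence proves the first two claims.

\emph{Step 2: the local limit of $r_i$.} On $\mathcal E$ the measure $N^{-1}\sum_j\delta_{(X_j-x)/b}$ converges to Lebesgue measure on bounded intervals, and its mass on unit intervals is uniformly bounded. Since $k$ is continuous and decays exponentially, $S(x+bz)/N\to1$ locally uniformly in $z$. Likewise $A_i/N\to1/a$, uniformly over the $(1+o(1))N$ indices with $x_i\in J(x)$. The limits below are uniform over the same indices.

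Fix an integer $t$ and a number $z_0>0$. Call a path from $i$ \emph{short} if it enters $\{i,\ldots,n\}$ within $t$ steps without first going below $x_i-bz_0$. The probabilities of short paths are finite sums of multiple integrals against the above measure. Hence
\[
N\Pr(\text{short, entry at }i)\to\sum_{l=1}^t\int_{(-z_0,0)^{l-1}}k(z_1)k(z_2-z_1)\cdots k(-z_{l-1})\,dz,
\]
where the term $l=1$ is $k(0)$. Similarly, $\Pr(\text{not short})$ tends to the corresponding probability $\pi(t,z_0)$ for the random walk with step density $k$. By the strong Markov property and \eqref{eq:entry}, paths that are not short add at most $a\pi(t,z_0)+o(1)$ to $Nr_i$.

Let $z_0\to\infty$ and then $t\to\infty$. A symmetric random walk cannot stay negative forever, so $\pi(t,z_0)\to0$. The $l$th integral tends to $k^{*l}(0)/l$, because almost every sequence of $l$ increments summing to zero has exactly one cyclic shift with negative intermediate partial sums \citep{spitzer}. Thus $Nr_i\to\sigma$. By \eqref{eq:entry}, $\sigma\le a$, with equality for the Laplace kernel.

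\emph{Step 3: summation.} Let $\Theta_n(x)$ and $\bar\Theta_n(x)$ be the sums of $\lambda_i$ and $\bar\lambda_i$ over $x_i\in J(x)$. Then $0\le\Theta_n\le\bar\Theta_n$. By Step 2 they tend to $\sigma$ and $a$ almost everywhere on the support, and they tend to zero off it. By \eqref{eq:tele}, $\int\bar\Theta_n\le as+b\ln n\to as$. Fatou's lemma, applied to $\Theta_n$ and to $\bar\Theta_n-\Theta_n$, gives $b\Lambda=\int\Theta_n\to\sigma s$. \done

\begin{lemma}\label{L4}
$\sup_{b>0}bW=O_p(s_n)$. Under Assumption \ref{A3}(a), $\sup_{b\ge n^{\eta-1}}bW=o_p(1)$.
\end{lemma}

\pf{Proof}
Let $d(y)$ be the distance from $y$ to the sample. Then $S\ge\kappa$ where $d\le b$, and $S\ge\kappa e^{-ad/b}$ everywhere. So for all $b\ge\beta\ge0$,
\[
bW\le an\int fd\,\I{d>\beta}.
\]
Add an $(n+1)$th observation. By exchangeability, the mean of the right side is at most $2a$ times the expected total length of the spacings longer than $\beta$. This length is at most $s_{n+1}\le2s_n$.

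Now take $\beta=n^{\eta-1}$. A Lebesgue point with $f(x)>0$ lies in such a spacing with probability tending to zero. Bounded convergence gives the second claim. \done

\section{Proofs of the asymptotic results}

\pf{Proof of Theorem \ref{T3}}
By \eqref{eq:dec} and Lemma \ref{L1}(d),
\begin{equation}\label{eq:mean}
\Delta_n(b)=nB(b)+\E\Lambda-n\int fu+O(\ln n+|\ln b|).
\end{equation}

(a) Here $\E\Lambda=s_n/b+O(\ln n)$ by \eqref{eq:tele}, and $u\ge0$ gives the upper bound. For the lower bound write $2m=m_-+m_+$, where
\[
m_-(x)=n\int_{-\infty}^xe^{-(x-y)/b}f(y)\,dy,\qquad m_+(x)=n\int_x^\infty e^{-(y-x)/b}f(y)\,dy.
\]
Then $nf=m_-'+m_-/b=-m_+'+m_+/b$ and $m_\pm\le n$. The function $\phi(t)=\ln\{1+1/(2t)\}$ is convex, so \eqref{eq:uv} gives $u\le\phi(m)\le\{\phi(m_-)+\phi(m_+)\}/2$.

Let $x_-<x_+$ cut off probability $\ln n/n$ in each tail. Since $t\phi(t)\le1/2$,
\[
n\int_{x_-}^{x_+}f\phi(m_\pm)\le\int_0^n\phi(t)\,dt+\frac{x_+-x_-}{2b}=\frac{x_+-x_-}{2b}+O(\ln n).
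\]
Also $s_n=\int\{1-F^n-(1-F)^n\}\ge(1-2/n)(x_+-x_-)$. In the two tails $u\le C\ln n+\ln_+(1/f_b)$, so they contribute $O(L^2)$ by Lemma \ref{L1}(a). Thus $n\int fu\le s_n/(2b)+o(M_n)$, as required.

(b) By \eqref{eq:factor}, $\mathcal E^c$ contributes negligibly to $\E\Lambda$. Insert Lemma \ref{L3} in \eqref{eq:mean}, and note that $\sigma-k(0)+\gamma_0=\gamma$ and $s_n\to s$. The expansion of the loss follows from \eqref{eq:dec} and Lemmas \ref{L2}--\ref{L4}. \done

\pf{Proof of Theorem \ref{T4}}
By Theorem \ref{T2}, $\hat b\in I_n$ with probability tending to one. Integrating \eqref{eq:deriv} and taking expectations shows that $b^\circ$ exists and lies in $[cs_n/n,as_n]\subset I_n$.

Put $\eta=\alpha/24$, so that $M_n^*\le Cn^{1-3\eta}$. Let $I_n'=[n^{\eta-1},n]$ under Assumption \ref{A3}(a), and $I_n'=I_n$ otherwise. Outside $I_n'$ we have $M_n(b)\ge cn^{1-\eta}$, so $M_n^*$ is also the infimum over $I_n'$.

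On $I_n'$, Theorem \ref{T3} gives $\Delta_n\asymp M_n$. Also $\Lambda-\E\Lambda=o_p(M_n)$ uniformly on $I_n'$. This follows from Lemma \ref{L3} in the first case, and from \eqref{eq:tele} and $R/s_n\to1$ in the second. By \eqref{eq:dec} and Lemmas \ref{L1}(d) and \ref{L2},
\begin{equation}\label{eq:unif}
\sup_{b\in I_n'}\big|\hat\Delta_n(b)/\Delta_n(b)-1\big|\xrightarrow{p}0.
\end{equation}

To prove (a) and (b), it remains to exclude $b\in[n^{-2},n^{\eta-1}]$ under Assumption \ref{A3}(a). Under $q_b$, and given the tree, each $(x_i-x_j)/b$ is a sum of fewer than $n$ independent variables with density $k$. These are symmetric and have exponential tails. Hence, for small $t>0$,
\[
\E\exp\{tR/b-\hat\Delta_n(b)\}\le\int e^{tR/b}q_b\le n^2e^{Cnt^2}.
\]
Take $t=c_1n^{-\eta}$ with $c_1$ small. Jensen's inequality gives $\Delta_n(b)\ge cn^{1-2\eta}$ on this range. Markov's inequality on the grid of Lemma \ref{L2}, together with \eqref{eq:deriv} and $R\to s$, gives the same bound for $\inf_b\hat\Delta_n(b)$ over this range, with probability tending to one. Since $M_n^*=o(n^{1-2\eta})$, we have $b^\circ\in I_n'$ and $\Pr(\hat b\in I_n')\to1$. Parts (a) and (b) now follow from Lemma \ref{L1}(b) and \eqref{eq:unif}.

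For (c), note that $\E U\le CM_n(b)$ by \eqref{eq:uv} and Lemma \ref{L1}(c). Lemmas \ref{L2} and \ref{L4} then give $n\KL_n(\hat b)=O_p(M_n(\hat b))=O_p(M_n^*)$. Under Assumption \ref{A3}(a), part (b) and Theorem \ref{T3}(b) give
\[
n\KL_n(\hat b)\le(1+o_p(1))\min_b\Delta_n(b)\le\Big(\frac\gamma{\gamma_0}+o_p(1)\Big)\,n\inf_{b\in I_n'}\KL_n(b).
\]
We finish by showing that $\KL_n(b)\ge cn^{-\eta}$ for all $b\notin I_n'$, with probability tending to one. This suffices because $\KL_n(\hat b)=O_p(n^{-3\eta})$.

For $b>n$, use $\hat f\le k(0)/b$. For $b<n^{-2}$, $\hat f$ gives mass at least $\int_{-1}^1k$ to a set of length at most $2/n$, so $\|\hat f-f\|_1\ge c$. For $n^{-2}\le b\le n^{\eta-1}$ we use a standard $L_1$ argument \citep[cf.][]{devroye}. The cells with $F(J)\ge b/(4s)$ have total probability at least $1/2$, and hence total length at least $c$. On them $\Var S\ge\kappa^2nF(J)-Cnb^2\ge cnb$. H\"older's inequality with the fourth moment gives $\E|S-m|\ge c\min(\Var S,\sqrt{\Var S})$. Therefore
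\[
\E\|\hat f-f\|_1\ge\tfrac12\E\|\hat f-f_b\|_1\ge c\min\{1,(nb)^{-1/2}\}\ge cn^{-\eta/2}.
\]
One observation changes $\|\hat f-f\|_1$ by at most $2/n$, and this norm is $C$-Lipschitz in $\ln b$. The bounded differences inequality on the grid gives $\|\hat f-f\|_1\ge cn^{-\eta/2}$ uniformly, with probability tending to one. Pinsker's inequality completes the proof. \done

\pf{Proof of Corollary \ref{C1}}
Taylor's formula gives $f_b-f=b^2\,\tilde k_b*f''$, where $\tilde k(z)=\int_{|z|}^\infty(t-|z|)k(t)\,dt$ has integral $\mu_2/2$. Log-concavity gives $\tilde k\le Ck$. Since $f''=0$ almost everywhere on $\{f=0\}$, the Cauchy--Schwarz inequality gives
\[
0\le f\ln(f/f_b)-f+f_b\le(f-f_b)^2/f_b\le Cb^4\,k_b*\{(f'')^2/f\}.
\]
After division by $b^4$, the first function tends to $\mu_2^2(f'')^2/(8f)$ almost everywhere, and the last converges in $L_1$. This gives the expansion of $B$. The other claims follow by minimising the two expansions in Theorem \ref{T3}(b). Bandwidths outside $I_n'$ were excluded in the proof of Theorem \ref{T4}. \done

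\pf{Proof of Proposition \ref{P1}}
Formula \eqref{eq:mean} and the bounds on $u$ in \eqref{eq:uv} hold for the Gaussian kernel with the same proofs. Here $B(b)=\frac12\{\ln(1+b^2)-b^2/(1+b^2)\}$, which is asymptotic to $b^4/4$ as $b\to0$. Since $f_b\ge f/\sqrt{1+b^2}$, splitting the integral at $|x|=L$ gives $n\int fu\le CL(1+1/b)$.

Let $\delta_i=(x_{i+1}-x_i)/b$. For $l\le i<j$ we have $w_{lj}/w_{li}\le e^{-\delta_i^2/2}$, and also $1-r_i\ge w_{i,i+1}/d_i$. Therefore $|\lambda_i-\delta_i^2/2|\le\ln n$. We use this for the indices with $\delta_i\ge1/L$, of which there are at most $LR/b$.

For the other indices $\sum\delta_i^2\le R/b$. Define $A_i$ with $a=L$, so that $A_i\ge1+e^{-1}$. If $x_i-x_l\le(L-1)b$ and $0\le x_j-x_i\le b$, then $w_{lj}/w_{li}\ge e^{-L(x_j-x_i)/b}$. So entry from such an $l$ is at $i$ with probability at most $1/(A_i-ne^{-L})$. For more distant $l$, the expected number of steps from $l$ to $i$ in an excursion from $i$ is $(d_l/d_i)(w_{li}/d_l)\le e^{-(L-1)^2/2}$. Hence $\lambda_i\le\bar\lambda_i+O(1/n)$, and \eqref{eq:tele} gives
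\[
\Lambda=\frac Q{2b^2}+O\{L^2(1+R/b)\},\qquad Q=\sum_{i<n}(x_{i+1}-x_i)^2.
\]

To evaluate $\E Q$, write $X_{(n+1-j)}=\psi(T_j)$. Here $\psi(t)=F^{-1}(1-e^{-t})$, $T_j=\sum_{l=j}^nE_l/l$, and the $E_l$ are independent standard exponentials. The derivative $\psi'$ is decreasing, is $O(1/t)$ at zero, and is asymptotic to $(2t)^{-1/2}$ at infinity. So the $j$th spacing from the top is at most $\psi'(T_{j+1})E_j/j$.

The $L_4$ norm of $\psi'(T_{j+1})$ is $O(1)$ for $j\le n/2$, because $nT_{j+1}\ge\sum_{l>j}E_l$. It is $O((\ln n)^{-1/2})$ for $j\le\sqrt n$, by Chebyshev's inequality for $\sum_{l>\sqrt n}E_l/l$. For fixed $j$, the spacing multiplied by $\sqrt{2\ln n}$ tends to $E_j/j$. Dominated convergence and symmetry give $\ln n\,\E Q\to2\sum_jj^{-2}=\pi^2/3$. Thus, uniformly in $b>0$,
\[
\Delta_n(b)\sim nB(b)+\frac{\pi^2}{6b^2\ln n},
\]
and minimising the right side gives the result. \done

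\end{document}
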